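\documentclass[aps,twocolumn,pre]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}
\newtheorem{statement}{Statement}

\begin{document}

\title{Hierarchy-ordered circular cumulant series converges to the firing rate only for Ott--Antonsen states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Circular cumulants $\kappa_n$ measure the deviation of a phase distribution from the Ott--Antonsen (OA) form. Goldobin and Dolmatova [Phys.\ Rev.\ Research {\bf 1}, 033139 (2019)] showed that their sequence cannot be truncated beyond the OA case, and proposed to compute the firing rate of quadratic integrate-and-fire neurons from the series ordered by the hierarchy $\kappa_n\propto\varepsilon^{n-1}$. We find all distributions for which this series converges, assuming only that the population is not concentrated at the firing phase.
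First, we prove that the series for the complex variable combining the firing rate and the mean voltage diverges factorially for every non-OA distribution. Its Borel transform is univalent, so each higher cumulant gives a lower bound on the rate of divergence; we obtain the best universal constants in these bounds.
Second, we show that the series for the firing rate alone diverges for all non-OA distributions except one explicit family. For this family all corrections vanish, and the sum is strictly smaller than the true firing rate.
Third, we contrast this with variables on the line, where the same series can converge to the correct value.
Fourth, for prescribed sinusoidal forcing without Gaussian noise, we prove that the ordered series for the Kuramoto order parameter diverges for every non-OA initial state, at every time when the flow map is not affine.
\end{abstract}

\maketitle

\section{Introduction}
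Macroscopic equations of statistical physics are usually extracted from an infinite chain of equations for moments or cumulants. Two questions accompany this procedure. The first is whether states with finitely many nonzero cumulants exist. On the line, the Marcinkiewicz theorem leaves only the Gaussian distribution~\cite{Lukacs}, and quantitative versions of this theorem are available~\cite{MS,EF}. The second is whether the expansion in a small parameter, which replaces a strict truncation in practice, converges. For example, the Chapman--Enskog expansion diverges in particular kinetic models~\cite{Santos,Kooshkbaghi}. Such conclusions typically come from a calculation of high-order terms in a solvable case, and they leave open the possibility of convergence in other cases.

For populations of phase oscillators, the reference states are the wrapped Cauchy distributions of the Ott--Antonsen (OA) theory~\cite{OA}. They also underlie the exact firing rate equations for quadratic integrate-and-fire neurons (QIFs)~\cite{MPR}. Perturbation theory around these states is built with circular cumulants $\kappa_n$~\cite{TGKP,GTKP,G2019}, all of which except $\kappa_1$ vanish on the OA manifold.

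Goldobin and Dolmatova~\cite{GD} answered the first question for the circle: a distribution with finitely many nonzero $\kappa_n$ is an OA state. They also found that the firing rate formula diverges when it is evaluated exactly on a two-cumulant truncation. As a remedy, they proposed to count $\kappa_n$ as a quantity of order $\varepsilon^{n-1}$ and to collect terms of equal order. The first correction obtained in this way is used in network models~\cite{diVolo}.

The divergence found in~\cite{GD} concerns a cumulant sequence which belongs to no distribution. It does not answer the second question, since the omitted cumulants of a genuine distribution might cancel the growing terms. Long truncated cumulant chains are known to be numerically unstable~\cite{TGP}, and exact reductions beyond the OA manifold have been found for Cauchy noise and Lorentzian heterogeneity~\cite{CP}. However, we know of no earlier result on the convergence of the ordered series.

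In this paper, we settle this question for all distributions on the circle for which the series is defined. For the complex variable combining the firing rate and the mean voltage, the series converges only for OA states, and we bound its rate of divergence with sharp constants. The firing rate alone turns out to be more delicate. There is exactly one further family of distributions for which its series converges, and there the sum is wrong. We then show that the cancellation just mentioned does occur for variables on the line, and carry the divergence result over to the order parameter of a sinusoidally forced population.

\section{Ordered circular cumulant series}
\label{sec:series}
\subsection{Circular cumulants and their hierarchy}
By a distribution we mean any probability measure on the circle. Its order parameters $Z_m=\langle e^{im\varphi}\rangle$ and circular cumulants are related by~\cite{TGKP}
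\begin{equation}
F(k)\equiv\sum_{m=0}^\infty Z_m\frac{k^m}{m!}
=\exp\sum_{n=1}^\infty\kappa_n\frac{k^n}{n}
\label{eq:F}
\end{equation}
for small $|k|$. An {\em OA state} is a distribution with $\kappa_n=0$ for all $n\ge2$, i.e., $Z_m=Z_1^m$. It is a wrapped Cauchy distribution if $|Z_1|<1$ and a single cluster if $|Z_1|=1$.

We define the hierarchy parameter as
\begin{equation}
\varepsilon=\sup_{n\ge2}|\kappa_n|^{1/(n-1)}.
\label{eq:eps}
\end{equation}
It is finite because $\ln F$ is analytic at $k=0$, and it vanishes only for OA states.

\subsection{Expansion of the firing rate}
For QIFs with voltage $V=\tan(\varphi/2)$ and a smooth phase density $w(\varphi)$, the firing rate $r=2w(\pi)$ and the mean voltage $v$ are given by~\cite{MPR,GD}
\begin{equation}
W\equiv\pi r-iv=1+2\sum_{m=1}^\infty(-1)^mZ_m\,.
\label{eq:W}
\end{equation}
Whenever we expand $W$, we assume that
\[
a\equiv1+\kappa_1\ne0\,.
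\]
This excludes only the single cluster at $\varphi=\pi$, and it implies $\re a>0$. Note also that $|a|\le2$.

The ordered series of Ref.~\cite{GD} is
\begin{equation}
W\sim-1+W_0+W_1+W_2+\dots\,,
\label{eq:series}
\end{equation}
with terms defined by the formal identity
\begin{equation}
\sum_{p=0}^\infty\lambda^pW_p
=2\exp\Big(\sum_{n=2}^\infty\lambda^{n-1}\frac{\kappa_n}{n}\frac{\partial^n}{\partial a^n}\Big)\frac1a\,.
\label{eq:Wp}
\end{equation}
The first terms are
\[
W_0=\frac2a\,,\quad W_1=\frac{2\kappa_2}{a^3}\,,\quad
W_2=\frac{6\kappa_2^2}{a^5}-\frac{4\kappa_3}{a^4}\,.
\]
The $N$-cumulant approximation of Ref.~\cite{GD} is the partial sum up to $p=N-1$. We say that a series $\sum t_p$ {\em diverges factorially} if $\limsup_{p\to\infty}(|t_p|/p!)^{1/p}>0$. For series~(\ref{eq:series}), we call this number the divergence rate,
\begin{equation}
\Lambda=\limsup_{p\to\infty}\big(|W_p|/p!\big)^{1/p}.
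\label{eq:Lambda}
\end{equation}

\subsection{Borel transform}
Consider the entire function
\begin{equation}
G(x)=e^{-x}F(-x)=\big\langle e^{-x(1+e^{i\varphi})}\big\rangle.
\label{eq:G}
\end{equation}
It satisfies $G(0)=1$ and
\begin{equation}
|G(x)|\le e^{2|x|}\ \ (x\in\mathbb{C}),\qquad |G(x)|<1\ \ (x>0).
\label{eq:Gbounds}
\end{equation}
Near $x=0$, put
\[
S(x)=-\ln G(x)=ax-H(x),\quad H(x)=\sum_{n=2}^\infty\frac{\kappa_n(-x)^n}{n}.
\]
Since $a\ne0$, the function $S$ has an analytic local inverse $B(y)=\sum_{n\ge1}b_ny^n$.

Let $[x^n]$ denote the coefficient of $x^n$. Expanding the exponential in Eq.~(\ref{eq:Wp}) and using $\partial_a^na^{-1}=(-1)^nn!\,a^{-n-1}$, we obtain
\begin{align}
W_p&=2\sum_{j=0}^p\frac{(p+j)!}{j!\,a^{p+j+1}}\,[x^{p+j}]H(x)^j
\nonumber\\
&=2\,p!\,[x^p]\Big(\frac{x}{S(x)}\Big)^{p+1}=2\,(p+1)!\,b_{p+1}\,.
\label{eq:Lagrange}
\end{align}
The second equality is the binomial expansion of $(a-H/x)^{-p-1}$, and the third is the Lagrange inversion formula. Thus, $B$ is a Borel transform of the ordered series, and its radius of convergence is $\rho=1/\Lambda\in(0,\infty]$.

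This step is classical in the asymptotics of integrals $\int e^{-S}\mathrm{d}x$~\cite{Dingle,BH}; for cumulant expansions of inverse moments on the line, see~\cite{Znidaric}. The remaining task is to control $B$ for an arbitrary distribution.

\section{Divergence for all non-OA distributions}
\label{sec:div}
\subsection{Univalence of the Borel transform}
\label{ssec:univ}
We show that $B$ is one-to-one in the whole disk $D=\{|y|<\rho\}$. The alternative between univalence and periodicity used here is familiar from the logarithmic change of variable for entire functions~\cite{EL}.

As $G$ is entire, the identity
\begin{equation}
G(B(y))=e^{-y}
\label{eq:GB}
\end{equation}
extends from small $y$ to $D$. Differentiating it, we see that $G'(B(y))\ne0$ in $D$.

Suppose that $B(y_1)=B(y_2)$ for two distinct points of $D$. By Eq.~(\ref{eq:GB}), we can order them so that $y_2=y_1+2\pi in$ with an integer $n\ge1$. Choose a pair with the smallest $n$. For small $t$, both $B(y_1+t)$ and $B(y_2+t)$ solve $G(x)=e^{-y_1-t}$ near a point where $G'\ne0$, so they coincide. By analytic continuation, $B(y+2\pi in)=B(y)$ on the convex set $D\cap(D-2\pi in)$.

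Since $\pi n<\rho$, the rectangle $|\re y|\le\delta$, $|\im y|\le\pi n$ lies in $D$ for small $\delta>0$. By the periodicity, $B$ defines an analytic function of $\zeta=e^{-y/n}$ near the closed annulus $e^{-\delta/n}\le|\zeta|\le e^{\delta/n}$. This function is one-to-one because $n$ is minimal. The image of the annulus is therefore the region between two nested Jordan curves, and its interior contains $B(0)=0$.

On one of these curves $|G|=e^{\delta}$, and on the other $|G|=e^{-\delta}$. The outer curve encloses $x=0$, where $G=1$. By the maximum principle, $|G|=e^\delta>1$ on the outer curve. But this curve must cross the positive real axis, which contradicts Eq.~(\ref{eq:Gbounds}). Hence, {\em $B$ is univalent in its disk of convergence}.

\subsection{Rate of divergence}
If $\Lambda=0$, then $B$ is a univalent entire function, and so it is linear. Then $S$ is linear too, and the distribution is an OA state.

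If $\Lambda>0$, the function
\begin{equation}
f(z)=a\Lambda\,B(z/\Lambda)=z+\sum_{n=2}^\infty c_nz^n
\label{eq:f}
\end{equation}
is univalent for $|z|<1$. For every such function, $|c_n|\le n$ by the theorem of de Branges~\cite{deBranges}. By the theorem of L\"owner~\cite{Loewner}, the coefficients of $f^{-1}(z)=z+\sum_{n\ge2}d_nz^n$ obey $|d_n|\le(2n)!/[n!(n+1)!]$. The Koebe function $z/(1-z)^2$ gives equality in all these bounds. In our case $f^{-1}(z)=\Lambda S(z/(a\Lambda))$, and
\[
c_{p+1}=\frac{a\,W_p}{2(p+1)!\,\Lambda^p}\,,\qquad
|d_n|=\frac{|\kappa_n|}{n|a|^n\Lambda^{n-1}}\,.
\]
This proves the following statement, apart from its last sentence, which is derived in Appendix~\ref{app:sharp}.

\begin{statement}
\label{st:rate}
For every non-OA distribution, series~(\ref{eq:series}) diverges factorially. For all $n\ge2$ and $p\ge1$,
\begin{align}
\Lambda^{n-1}&\ge\binom{2n}{n-1}^{-1}\frac{|\kappa_n|}{|1+\kappa_1|^n}\,,
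\label{eq:lower}\\
|W_p|&\le\frac{2(p+1)\,(p+1)!}{|1+\kappa_1|}\,\Lambda^p.
\label{eq:upper}
\end{align}
There is a sequence of positive, even, analytic densities (with varying $\kappa_1$) along which the ratio of the two sides tends to $1$ in each of these inequalities.
\end{statement}

In particular, no admissible choice of the higher cumulants can reduce the divergence rate below
\[
\frac{|\kappa_2|}{4\,|1+\kappa_1|^2}\,.
\]

For fixed $\kappa_1$, the divergence rate is of the same order as the hierarchy parameter:
\begin{equation}
\frac{\varepsilon}{16}\le\Lambda\le\frac{\varepsilon}{|a|-\ln(1+|a|)}\,.
\label{eq:twosided}
\end{equation}
The left inequality follows from Eq.~(\ref{eq:lower}), since both $\binom{2n}{n-1}$ and $|a|^n$ are at most $4^{n-1}$. For the right one, take $\varepsilon>0$ and the circle $|x|=t/\varepsilon$ with $t=|a|/(1+|a|)$. On this circle
\[
\varepsilon|S(x)|\ge|a|t-\sum_{n\ge2}\frac{t^n}{n}=|a|-\ln(1+|a|),
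\]
and it remains to apply Cauchy's estimate in Eq.~(\ref{eq:Lagrange}).

\subsection{Order at which the divergence appears}
For fixed $\kappa_1$ and small $\varepsilon$, the bound~(\ref{eq:upper}) decreases up to $p\approx1/\Lambda$. The divergence is therefore invisible at low orders. However, it cannot be postponed arbitrarily. The following estimate is derived in Appendix~\ref{app:onset}.

\begin{statement}
\label{st:onset}
Let $0<\Lambda\le1$. For every integer $N\ge1$ there is an order $p$ such that
\[
N\le p\le\frac{125N^3}{|a|\Lambda}\,,\qquad
|W_p|\ge(p+1)!\,(\Lambda/2)^p.
\]
\end{statement}

Taking $N=\lceil4e/\Lambda\rceil$ and using Eq.~(\ref{eq:twosided}), we find a term with $|W_p|\ge2^p$ at an order $N\le p\le C|a|^{-1}\varepsilon^{-4}$, where $C$ is an absolute constant. We do not claim that the exponent $4$ is optimal.

\section{Firing rate and mean voltage taken separately}
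\label{sec:rate}
Statement~\ref{st:rate} implies that at least one of the series for $r$ and $v$ diverges. For an even distribution all $W_p$ are real, so it is the firing rate series. In general, however, the divergence can be confined to the imaginary part.

Consider the distributions with order parameters
\begin{equation}
Z_m=\sum_{j=0}^M\binom Mj q^j(1-q)^{M-j}\Big(A-1+\frac{jA}{M}\Big)^m,
\label{eq:family}
\end{equation}
where $M\ge1$ is an integer, $0<A<1$, $|q|=1$, and $q\ne1$. We call them {\em exceptional}. At $q=1$, Eq.~(\ref{eq:family}) gives the wrapped Cauchy density with $Z_1=2A-1$, and the Fourier series depends continuously on $q$, uniformly in $\varphi$. Hence, for any $A$ and $M$, all $q$ close enough to $1$ give positive analytic densities.

\begin{statement}
\label{st:class}
Consider any non-OA distribution.

(i) If it is not exceptional, the firing rate series $\sum\re W_p$ diverges factorially.

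(ii) If it is exceptional, then $\re W_p=0$ for all $p\ge1$. The series gives $\pi r=1/A-1$, whereas the true value is
\begin{equation}
\pi r=\frac1A-1+\binom{2M}{M}^{-1}\frac{|1-q|^{2M}}{A}\,.
\label{eq:true}
\end{equation}

(iii) The mean voltage series $\sum\im W_p$ diverges factorially unless the distribution is even.

Consequently, for $\kappa_1\ne-1$, the ordered series converges to the firing rate if and only if the distribution is an OA state.
\end{statement}

The complete derivation is in Appendix~\ref{app:class}; its main points are as follows. If the real parts do not diverge factorially, the function $g(y)=B(y)+\overline{B(\bar y)}$ is entire. The map $x\mapsto g(y)-x$ then carries level sets of a root of $G$ to level sets of its complex conjugate. Going around the zeros of $G$, one finds that these level sets are invariant under translations. The growth bound~(\ref{eq:Gbounds}) forces all the translations to coincide, so $G$ is periodic. This leaves an identity between polynomials, whose solutions are given by Eq.~(\ref{eq:family}).

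The simplest exceptional case is $M=1$, $A=1/2$:
\[
Z_m=(1-q)\big(-\tfrac12\big)^m,\qquad m\ge1\,.
\]
Put $d=|1-q|$, so that $\re(1-q)=d^2/2$. The sum $\sum_{m\ge1}(-e^{-i\varphi}/2)^m$ runs over the circle with center $1/3$ and radius $2/3$. Therefore, $\min(2\pi w)=(1-d)(3-d)/3$, and the density is positive for $d<1$. Every $N$-cumulant approximation returns $\pi r=1$, while Eq.~(\ref{eq:W}) gives $\pi r=1+d^2$. All the approximations agree with each other, and yet the true rate can be almost twice as large.

Exceptional states also have arbitrarily small $\varepsilon$. Indeed, $F(k)\to e^{(2A-1)k}$ on every disk as $q\to1$, and Cauchy's estimates for $\ln F$ give $\varepsilon\to0$. Thus, resummation of the series for $r$ cannot repair it in general, even near the OA manifold. Any method which assigns to a terminating series its ordinary sum, such as Borel's, fails for these states.

\section{Comparison to variables on the line}
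\label{sec:line}
The term $W_p$ contains $\kappa_{p+1}$ with a coefficient proportional to $p!$. One might therefore expect any geometric hierarchy to produce a divergent series. This is false, because the products of lower cumulants can cancel this contribution.

Let $X>0$ have mean $a=1$ and ordinary cumulants $(n-1)!\,\kappa_n$ for $n\ge2$. Then $\frac12\sum W_p$ is the ordered expansion of $\langle1/X\rangle$, and Eq.~(\ref{eq:Lagrange}) holds with $G(x)=\langle e^{-xX}\rangle$. For the gamma distribution with variance $\varepsilon<1$, the cumulants form the exact progression $\kappa_n=\varepsilon^{n-1}$, and
\[
G=(1+\varepsilon x)^{-1/\varepsilon},\quad
B=\frac{e^{\varepsilon y}-1}{\varepsilon},\quad W_p=2\varepsilon^p.
\]
The series converges to the correct value $\langle1/X\rangle=1/(1-\varepsilon)$. For the inverse Gaussian distribution with variance $\varepsilon$,
\[
S=\frac{\sqrt{1+2\varepsilon x}-1}{\varepsilon}\,,\qquad B=y+\frac{\varepsilon y^2}{2}\,.
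\]
The series terminates and gives the correct value $\langle1/X\rangle=1+\varepsilon$.

In both examples $X$ is unbounded and $G$ has a singularity, so the argument of Sec.~\ref{ssec:univ} does not apply. On the circle, the variable $1+e^{i\varphi}$ is bounded, which makes $G$ entire and rules out such a cancellation.

\section{Dynamics of the order parameter}
\label{sec:dyn}
The divergence is not restricted to the variable $W$, which probes the density at a single point. Consider oscillators $\dot\varphi=\omega(t)+\mathrm{Im}(2h(t)e^{-i\varphi})$ with prescribed continuous $\omega$ and $h$. Allowing for a Lorentzian spread of frequencies of half-width $\gamma\ge0$, one has the chain~\cite{TGKP}
\begin{align}
\dot\kappa_n={}&n(i\omega-\gamma)\kappa_n+h\delta_{1n}
\nonumber\\
&-nh^\ast\Big(n\kappa_{n+1}+\sum_{j=1}^n\kappa_{n-j+1}\kappa_j\Big).
\label{eq:chain}
\end{align}
It is algebraically equivalent to
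\begin{equation}
\dot Z_m=m\big[(i\omega-\gamma)Z_m+hZ_{m-1}-h^\ast Z_{m+1}\big].
\label{eq:Zchain}
\end{equation}

Let $\kappa_n^0$ be the cumulants of the initial distribution. The ordered expansion sets $\kappa_n(0)=\lambda^{n-1}\kappa_n^0$ and seeks $\kappa_n(t)$ as $\lambda^{n-1}$ times a formal power series in $\lambda$. The equations for the coefficients are triangular. The leading coefficient of $\kappa_1$ obeys
\begin{equation}
\dot z=R(z,t)\equiv(i\omega-\gamma)z+h-h^\ast z^2,
\label{eq:Riccati}
\end{equation}
and each of the others obeys a linear equation. The flow of Eq.~(\ref{eq:Riccati}) from time $t$ to time $T\ge t$ is a M\"obius map $\Phi_{t,T}$ of the closed unit disk into itself. In particular, the formal solution exists for all $t\ge0$ and is unique.

For a function $\phi$ analytic near the closed disk, define the formal series
\[
\mathcal{E}_t[\phi]=\exp\Big(\sum_{n\ge2}\frac{\kappa_n(t)}{n}\partial_z^n\Big)\phi(z)\Big|_{z=\kappa_1(t)}.
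\]
Then $\mathcal{E}_t[z^m]=Z_m(t)$, and Eq.~(\ref{eq:Zchain}) reads $\frac{\mathrm d}{\mathrm dt}\mathcal{E}_t[\phi]=\mathcal{E}_t[R\,\phi']$ for polynomials $\phi$. At each order in $\lambda$, this relation involves finitely many derivatives of $\phi$ at one point, so it holds for all $\phi$. Since $\partial_t\Phi_{t,T}+R\,\partial_z\Phi_{t,T}=0$, the series $\mathcal{E}_t[\Phi_{t,T}]$ does not depend on $t$. Hence, $Z_1(T)=\mathcal{E}_0[\Phi_{0,T}]$.

If $\Phi_{0,T}$ is not affine, it can be written as
\begin{equation}
\Phi_{0,T}(z)=\mu+\frac{\nu}{1+cz}\,,\qquad\nu\ne0,\quad0<|c|<1\,.
\label{eq:Moebius}
\end{equation}
For $p\ge1$, the $\lambda^p$-term of $Z_1(T)$ is then $\nu W_p/2$, with $W_p$ evaluated at the cumulants $c^n\kappa_n^0$. These belong to a genuine distribution, obtained by adding to $\varphi$ an independent wrapped Cauchy phase with order parameter $c$. Statement~\ref{st:rate} now yields the following.

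\begin{statement}
For every non-OA initial distribution and every time $T$ at which $\Phi_{0,T}$ is not affine, the ordered expansion of $Z_1(T)$ generated by chain~(\ref{eq:chain}) diverges factorially. Its divergence rate is at least $|c^2\kappa_2^0|/(4|1+c\kappa_1^0|^2)$.
\end{statement}

For $\gamma=0$, the excluded times are those at which the flow map is a rigid rotation. Since $c=h^\ast(0)T+o(T)$, the series diverges for all sufficiently small $T>0$ whenever $h(0)\ne0$.

\section{Conclusion}
Ref.~\cite{GD} singled out the OA states as the only ones with finitely many nonzero circular cumulants. We have proved that they are also the only ones for which the hierarchy-ordered series converges to the firing rate. For any other distribution, this series either diverges factorially or, for the family~(\ref{eq:family}), terminates at a value below the true one. Divergence occurs, for instance, for all nondegenerate wrapped Gaussian and von Mises distributions, whose $Z_m$ are nonzero and decay faster than any sum~(\ref{eq:family}). It also occurs for every finite population with at least two distinct phases.

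These results do not conflict with the observed accuracy of low-order formulas~\cite{GTKP,diVolo}: for fixed $\kappa_1$ and small $\varepsilon$, the corrections remain small up to orders $p\sim1/\varepsilon$. They show that, for a given non-OA state, the $N$-cumulant formulas do not approach the firing rate as $N$ grows. Our results concern the ordered series, and we make no claim about the nonlinear systems obtained by setting $\kappa_{N+1}=0$ in chain~(\ref{eq:chain}). We also leave open the best constants in Eq.~(\ref{eq:lower}) for fixed $\kappa_1$, and whether large terms always appear by an order $O(1/\varepsilon)$.

\appendix
\section{Construction of nearly extremal distributions}
\label{app:sharp}
The Koebe function $K(y)=y/(1-y)^2$ maps the unit disk onto $\Omega=\mathbb{C}\setminus(-\infty,-1/4]$. The function $G_\ast(x)=\exp[-K^{-1}(x)]$ is analytic in $\Omega$. It satisfies $G_\ast(0)=1$ and $G_\ast'(0)=-1$, and $G_\ast>0$, $G_\ast'<0$ for $x\ge0$. Fix $\sigma\in(0,1)$, and let $\mathcal{K}=K(\{|y|\le\sigma\})$ lie in the disk $|x|\le L$. We first approximate $G_\ast$ on $\mathcal{K}$ by an entire function, and then turn this function into a distribution.

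{\em Approximation.} By Runge's theorem, $G_\ast$ is a locally uniform limit of polynomials in $\Omega$. We may take them real and correct their first two coefficients. This gives a real polynomial $P$, as close to $G_\ast$ on $\mathcal{K}$ as we wish, with $P(0)=1$, $P'(0)=-1$, and $P>0$, $P'<0$ on $[0,40L]$. For $n\ge2$, put
\[
\Theta_n(x)=e^{-\tau x}\sum_{l<n}\frac{(\tau x)^l}{l!}\,,\qquad\tau=\frac{n}{10L}\,.
\]
Integrating $\Theta_n'=-\tau e^{-\tau x}(\tau x)^{n-1}/(n-1)!$, we find for $|x|\le L$
\[
|1-\Theta_n(x)|\le e^{\tau L}\frac{(\tau L)^n}{n!}\le\Big(\frac{e^{1.1}}{10}\Big)^n\to0\,.
\]
For $x\ge0$, we have $0<\Theta_n\le1$ and $\Theta_n\le2^ne^{-\tau x/2}$. The last bound is at most $e^{-nx/(40L)}$ for $x\ge40L$.

Hence, for large $n$, the function $G_0=P\Theta_n$ is as close to $G_\ast$ on $\mathcal{K}$ as we wish. It satisfies $G_0(0)=1$, $G_0'(0)=-1$, and $|G_0(x)|<1$ for all $x>0$.

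{\em Growth bound.} There are $\beta\ge1$ and $0<\delta\le1/2$ such that
\begin{equation}
\ln|G_0(x)|\le\beta(|x|-\re x)-\delta|x|,\qquad x\in\mathbb{C}.
\label{eq:growth}
\end{equation}
Indeed, $\ln|G_0|\le-\re x+|x|/2$ for small $|x|$, and $\ln|G_0|\le-\tau\,\re x+\tau|x|/2$ for large $|x|$. In these two regions, Eq.~(\ref{eq:growth}) holds for all large $\beta$ and small $\delta$. In the remaining compact annulus, choose $\delta$ so small that $\ln|G_0|+\delta|x|<0$ near the positive real axis. On the rest of the annulus, $|x|-\re x$ has a positive lower bound, so it suffices to increase $\beta$.

{\em Distribution.} For an integer $J\ge1$, define
\[
F(k)=e^{-k}\,G_0\Big(-\frac{k}{\beta J}\Big)^J,\qquad Z_m=F^{(m)}(0)\,.
\]
By Eq.~(\ref{eq:growth}), $|F(k)|\le e^{\vartheta|k|}$ with $\vartheta=1-\delta/\beta<1$. Cauchy's estimate on $|k|=m/\vartheta$ gives $|Z_m|\le e\sqrt m\,\vartheta^m$ for $m\ge1$, uniformly in $J$. As $J\to\infty$, we have $F(k)\to e^{(1/\beta-1)k}$ locally uniformly, and so $Z_m\to(1/\beta-1)^m$.

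By dominated convergence, the analytic function $(2\pi)^{-1}[1+2\sum_{m\ge1}Z_m\cos m\varphi]$ tends uniformly to a wrapped Cauchy density. For large $J$ it is therefore a positive even density with order parameters $Z_m$.

{\em Limit.} Let $B_0$ be the local inverse of $S_0=-\ln G_0$, with radius of convergence $\rho_0$. Our distribution has $a=1/\beta$ and $B(y)=\beta JB_0(y/J)$.

Now let $\sigma\to1$, and choose $G_0$ so accurately that $\max_{|y|\le\sigma}|S_0(K(y))-y|\to0$. By Rouch\'e's theorem, $S_0\circ K$ has an analytic inverse on disks exhausting $|y|<1$, and this inverse tends to the identity. Thus, $B_0=K\circ(S_0\circ K)^{-1}\to K$ locally uniformly, and $\liminf\rho_0\ge1$.

The second Taylor coefficient of $B_0$ tends to $2$. Hence, the distributions are eventually non-OA, and their functions~(\ref{eq:f}) are $f(z)=B_0(\rho_0z)/\rho_0$. The bound $|c_2|\le2$ gives $\limsup\rho_0\le1$. It follows that all coefficients of $f$ and $f^{-1}$ tend to those of $K$ and $K^{-1}$. This proves the last sentence of Statement~\ref{st:rate}.

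\section{Derivation of the finite-order estimate}
\label{app:onset}
Let $\rho=1/\Lambda\ge1$, and let $P$ be the integer part of $125N^3\rho/|a|$. Suppose that Statement~\ref{st:onset} fails. Since $|a|\le2$, the coefficients in Eq.~(\ref{eq:f}) then obey $|c_n|\le2^{1-n}$ for $N+1\le n\le P+1$. For $n\le N$ we use $|c_n|\le n$.

Let $B_P$ be the Taylor polynomial of $B$ of degree $P+1$. As $e^{2/5}<3/2$, for $|y|\le\rho e^{2/(5N)}$ we have
\[
|B_P(y)|\le\frac{\rho}{|a|}\Big[\frac32N^2+2\sum_{n\ge2}\Big(\frac34\Big)^n\Big]\le\frac{6N^2\rho}{|a|}\,.
\]
By Eq.~(\ref{eq:Gbounds}), the entire function $E(y)=e^yG(B_P(y))-1$ is bounded on this disk by $2\exp(15N^2\rho/|a|)$. By Eq.~(\ref{eq:GB}), it has a zero of order at least $P+2$ at the origin. On the smaller disk $|y|\le\rho e^{1/(5N)}$, the Schwarz lemma gives
\[
|E|\le2\exp\Big(\frac{15N^2\rho}{|a|}-\frac{P+2}{5N}\Big)\le2e^{-5N^2}.
\]

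On the smaller disk, therefore, $G(B_P(y))=e^{-\phi(y)}$, where $\phi(y)=y-\ln(1+E(y))$ and
\[
|\phi(y)-y|\le4e^{-5N^2}<\frac{1}{10N}\,.
\]
The radius of this disk is at least $\rho+1/(5N)$. By Rouch\'e's theorem, $\phi$ has an analytic inverse on $|y|<\rho+1/(10N)$. The function $B_P\circ\phi^{-1}$ vanishes at $0$ and satisfies Eq.~(\ref{eq:GB}), so it coincides with $B$ near $0$. It thus continues $B$ analytically to a disk of radius greater than $\rho$, which is impossible.

\section{Derivation of the exceptional family}
\label{app:class}
For an analytic function $\phi$, write $\tilde\phi(z)=\overline{\phi(\bar z)}$. For $s=\pm1$, put
\[
g(y)=B(y)+s\tilde B(y)\,.
\]
By Eq.~(\ref{eq:Lagrange}), the coefficient of $y^{p+1}$ in $g$ is $\re W_p/(p+1)!$ for $s=1$, and $i\,\im W_p/(p+1)!$ for $s=-1$. Thus, the corresponding series diverges factorially unless $g$ is entire. We assume that the distribution is not an OA state and that $g$ is entire.

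A zero-free entire function of exponential type is an exponential, by Hadamard's theorem. Hence, $G$ has zeros. Let $M$ be the greatest common divisor of their multiplicities. Then $G=U^M$, where $U$ is entire and $U(0)=1$. The function $U$ obeys the bounds~(\ref{eq:Gbounds}), and the multiplicities of its zeros have greatest common divisor $1$. For small $y$,
\begin{equation}
U(B(y))=e^{-y/M}=\tilde U(\tilde B(y))\,.
\label{eq:UB}
\end{equation}

\subsection{Translations of level sets}
The set $\mathcal{C}=\{(x,y):U(x)=e^{-y/M}\}$ is a Riemann surface covering the domain $\{U\ne0\}$. A loop around a zero of $U$ of multiplicity $l$ changes $y$ by $-2\pi iMl$. These changes generate $2\pi iM\mathbb{Z}$, so $\mathcal{C}$ is connected.

The function $\tilde U(s[g(y)-x])-e^{-y/M}$ is analytic on $\mathcal{C}$ and, by Eq.~(\ref{eq:UB}), vanishes near $(0,0)$. It therefore vanishes on all of $\mathcal{C}$. The same argument applies to the function $U(g(y)-s\xi)-e^{-y/M}$ on the surface $\tilde U(\xi)=e^{-y/M}$. Hence, for all complex $x$ and $y$,
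\begin{equation}
U(x)=e^{-y/M}\ \Longleftrightarrow\ \tilde U\big(s[g(y)-x]\big)=e^{-y/M}.
\label{eq:equiv}
\end{equation}

Put $\Delta(y)=g(y+2\pi iM)-g(y)$. Apply Eq.~(\ref{eq:equiv}) from left to right at $y$, and from right to left at $y+2\pi iM$. This shows that if $x$ solves $U(x)=e^{-y/M}$, then so does $x+\Delta(y)$. Consequently, so do all the points $x+l\Delta(y)$, $l=1,2,\dots$

By Jensen's formula and Eq.~(\ref{eq:Gbounds}), this equation has at most $2eL+O(1)$ solutions in the disk $|x|\le L$ as $L\to\infty$. If it has any solution, then either $\Delta(y)=0$ or $|\Delta(y)|\ge1/(2e)$. The range of $U$ is dense, so this alternative holds for a dense set of $y$, and by continuity for all $y$. An entire function whose range is not dense is constant. Thus, $\Delta$ is a constant, and
\begin{equation}
U(x+\Delta)=U(x)\quad\text{for all }x.
\label{eq:period}
\end{equation}

\subsection{The case $\Delta=0$}
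For $U(x)\ne0$, define $\psi(x)=s[g(y)-x]$, where $y$ is any solution of $e^{-y/M}=U(x)$. Since $\Delta=0$, this is a single-valued analytic function, and $\tilde U(\psi(x))=U(x)$. It is one-to-one. Indeed, $\psi(x_1)=\psi(x_2)$ implies $U(x_1)=U(x_2)$, so the same $y$ serves for both points, and $x_1=x_2$.

A one-to-one function has no essential isolated singularities. Poles at the zeros of $U$ are excluded as well, since $\tilde U\circ\psi=U$ is bounded near them while $\tilde U$ is unbounded near infinity. Hence, $\psi$ extends to an entire function, which is still one-to-one by the open mapping theorem. It is therefore linear, with $\psi(0)=0$.

We conclude that $g(y)=x+s\psi(x)=Cx$ on $\mathcal{C}$, with a constant $C$. The function $U$ is nonconstant and bounded on a ray, so it is not linear and takes some nonzero value twice. This forces $C=0$, i.e., $g\equiv0$.

For $s=1$ this is impossible, because $g'(0)=2\,\re(1/a)>0$. For $s=-1$ it means that $B$, and with it $F$, has real coefficients. The distribution is then even.

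\subsection{The case $\Delta\ne0$}
From $\tilde g=sg$ and $\Delta=g(\pi iM)-g(-\pi iM)$, we get $\bar\Delta=-s\Delta$. For $s=-1$ the period is real, and $U(|\Delta|)=1$ contradicts Eq.~(\ref{eq:Gbounds}). This completes the proof of part~(iii) of Statement~\ref{st:class}.

For $s=1$ the period is imaginary. Put $A=2\pi M/|\Delta|$ and $u=e^{-Ax/M}$. By Eq.~(\ref{eq:period}), $U$ is an analytic function of $u\ne0$. The first bound in Eq.~(\ref{eq:Gbounds}) makes its Laurent series finite, and the second excludes negative powers. Thus, $U(x)=Q(u)$ with a polynomial $Q$, and $Q(1)=1$. Since $U$ has zeros, $Q$ has a nonzero root.

For $u\,Q(u)\ne0$, define
\[
\chi(u)=e^{-A[g(y)-x]/M},
\]
where $e^{-Ax/M}=u$ and $e^{-y/M}=Q(u)$. Other choices of $x$ and $y$ change $g(y)-x$ by a multiple of $\Delta$, so $\chi$ is single-valued and analytic. By Eq.~(\ref{eq:equiv}),
\begin{equation}
\tilde Q(\chi(u))=Q(u),\qquad u\chi(u)=e^{-Ag(y)/M}.
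\label{eq:chi}
\end{equation}
The polynomials $Q$ and $\tilde Q$ have the same degree. The first identity therefore shows that $\chi$ is bounded near the excluded points and is $O(|u|)$ at infinity. Hence, $\chi$ is affine. As $\chi(1)=1$,
\[
\chi(u)=1-q+qu\,,
\]
and comparison of the leading coefficients gives $|q|=1$.

Next, $Q(0)=0$. Otherwise we could let $u\to0$ with $y$ tending to a finite limit, contradicting the second identity in Eq.~(\ref{eq:chi}). Together with the nonzero root, this gives $\deg Q\ge2$.

The same identity shows that $u\chi(u)$ is determined by the value of $Q(u)$. For generic $C$, all solutions of $Q(u)=C$ thus solve one quadratic equation $u\chi(u)=C'$. It follows that $\deg Q=2$ and that $Q$ and $u\chi$ have the same sum of roots. Both polynomials vanish at $0$ and equal $1$ at $1$, so
\begin{equation}
Q(u)=u(1-q+qu),\qquad q\ne1\,.
\label{eq:Q}
\end{equation}

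Therefore,
\[
F(k)=e^{(A-1)k}\big(1-q+qe^{Ak/M}\big)^M,
\]
which is Eq.~(\ref{eq:family}). For $A>1$, the term $q^M(2A-1)^m$ would make $Z_m$ unbounded. For $A=1$, we would have $Z_m\to q^M$. This limit is the mass of the atom at $\varphi=0$, so the distribution would be a single cluster, which is an OA state. Hence, $0<A<1$, and part~(i) is proved.

\subsection{Sum of the series and the true firing rate}
Conversely, take an exceptional distribution. Then $G=Q(u)^M$, with $u=e^{-Ax/M}$ and $Q=u\chi$ given by Eq.~(\ref{eq:Q}). Here $q\ne-1$, because $a=A(1+q)\ne0$. Since $|q|=1$, we have $1-\bar q+\bar q\chi(u)=u$, and so $\tilde Q(\chi(u))=Q(u)$.

Put $u=e^{-AB(y)/M}$ for small $y$. Uniqueness of the local inverse of $\tilde Q$ near $1$ gives $e^{-A\tilde B(y)/M}=\chi(u)$. Multiplying the two expressions, we obtain $e^{-A(B+\tilde B)/M}=Q(u)=e^{-y/M}$, or
\[
B(y)+\tilde B(y)=y/A\,.
\]
Thus, $\re W_0=1/A$, and $\re W_p=0$ for $p\ge1$.

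All the bases in Eq.~(\ref{eq:family}) lie in $(-1,1)$. Summing the geometric series in Eq.~(\ref{eq:W}), we find $W+1=2\int_0^\infty G\,\mathrm{d}x$. Hence,
\[
\pi r+1=\frac MA\bigg[\int_0^1Q(u)^M\frac{\mathrm{d}u}{u}
+\int_0^1\tilde Q(\xi)^M\frac{\mathrm{d}\xi}{\xi}\bigg].
\]
Both integrands are polynomials, so the paths of integration do not matter. In the second integral, substitute $\xi=\chi(u)$, with $u$ running from $u_0=1-\bar q$ to $1$. As $\mathrm{d}u/u+\mathrm{d}\chi/\chi=\mathrm{d}Q/Q$, the bracket equals
\[
\frac1M-\int_{u=0}^{u=u_0}u^M\chi^{M-1}\,\mathrm{d}\chi\,.
\]
For $u=u_0t$ we have $\chi=(1-q)(1-t)$, and the bracket becomes
\[
\frac1M+|1-q|^{2M}\int_0^1t^M(1-t)^{M-1}\mathrm{d}t\,.
\]
The last integral is $M!\,(M-1)!/(2M)!$. This gives Eq.~(\ref{eq:true}) and proves part~(ii).

Finally, for an OA state with $\kappa_1\ne-1$, all $W_p$ with $p\ge1$ vanish. The series then equals $(1-\kappa_1)/(1+\kappa_1)$, whose real part is the exact value of $\pi r$. This completes the proof of Statement~\ref{st:class}.

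\begin{thebibliography}{99}
\bibitem{Lukacs} E.~Lukacs, {\em Characteristic Functions}, 2nd ed. (Griffin, London, 1970).
\bibitem{MS} M.~Michelen and J.~Sahasrabudhe, Central limit theorems and the geometry of polynomials, arXiv:1908.09020.
\bibitem{EF} A.~Eremenko and A.~Fryntov, Stability in the Marcinkiewicz theorem, arXiv:2106.14078.
\bibitem{Santos} A.~Santos, J.~J.~Brey, and J.~W.~Dufty, Divergence of the Chapman--Enskog expansion, Phys.\ Rev.\ Lett.\ {\bf 56}, 1571 (1986).
\bibitem{Kooshkbaghi} M.~Kooshkbaghi, Borel summability of the spatial gradient expansion in linear kinetic theory, arXiv:2603.24611.
\bibitem{OA} E.~Ott and T.~M.~Antonsen, Low dimensional behavior of large systems of globally coupled oscillators, Chaos {\bf 18}, 037113 (2008).
\bibitem{MPR} E.~Montbri\'o, D.~Paz\'o, and A.~Roxin, Macroscopic description for networks of spiking neurons, Phys.\ Rev.\ X {\bf 5}, 021028 (2015).
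\bibitem{TGKP} I.~V.~Tyulkina, D.~S.~Goldobin, L.~S.~Klimenko, and A.~Pikovsky, Dynamics of noisy oscillator populations beyond the Ott--Antonsen ansatz, Phys.\ Rev.\ Lett.\ {\bf 120}, 264101 (2018).
\bibitem{GTKP} D.~S.~Goldobin, I.~V.~Tyulkina, L.~S.~Klimenko, and A.~Pikovsky, Collective mode reductions for populations of coupled noisy oscillators, Chaos {\bf 28}, 101101 (2018).
\bibitem{G2019} D.~S.~Goldobin, Relationships between the distribution of Watanabe--Strogatz variables and circular cumulants for ensembles of phase elements, arXiv:1810.11213.
\bibitem{GD} D.~S.~Goldobin and A.~V.~Dolmatova, Ott--Antonsen ansatz is the only admissible truncation of a circular cumulant series, arXiv:1908.00230; Phys.\ Rev.\ Research {\bf 1}, 033139 (2019).
\bibitem{diVolo} M.~di~Volo, M.~Segneri, D.~S.~Goldobin, A.~Politi, and A.~Torcini, Coherent oscillations in balanced neural networks driven by endogenous fluctuations, arXiv:2110.09439.
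\bibitem{TGP} I.~V.~Tyulkina, D.~S.~Goldobin, and A.~Pikovsky, Stabilization of direct numerical simulation for finite truncations of circular cumulant expansions, arXiv:1905.10133.
\bibitem{CP} R.~Cestnik and A.~Pikovsky, Exact finite-dimensional reduction for a population of noisy oscillators and its link to Ott--Antonsen and Watanabe--Strogatz theories, arXiv:2207.02302.
\bibitem{Dingle} R.~B.~Dingle, {\em Asymptotic Expansions: Their Derivation and Interpretation} (Academic Press, London, 1973).
\bibitem{BH} M.~V.~Berry and C.~J.~Howls, Hyperasymptotics for integrals with saddles, Proc.\ R.\ Soc.\ London A {\bf 434}, 657 (1991).
\bibitem{Znidaric} M.~\v{Z}nidari\v{c}, Asymptotic expansion for inverse moments of binomial and Poisson distributions, arXiv:math/0511226.
\bibitem{EL} A.~Eremenko and M.~Lyubich, Dynamical properties of some classes of entire functions, Ann.\ Inst.\ Fourier {\bf 42}, 989 (1992).
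\bibitem{deBranges} L.~de~Branges, A proof of the Bieberbach conjecture, Acta Math.\ {\bf 154}, 137 (1985).
\bibitem{Loewner} K.~L\"owner, Untersuchungen \"uber schlichte konforme Abbildungen des Einheitskreises.~I, Math.\ Ann.\ {\bf 89}, 103 (1923).
\end{thebibliography}

\end{document}
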